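# Square-Root Regret for Heavy-Tailed Linear Bandits by Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits in $\mathbb R^n$ under the noise model of Medina and Yang (2016), a martingale difference sequence with bounded conditional $(1+\epsilon)$-th moment. For $\epsilon\le1$ the best known regret grows as $T^{1/(1+\epsilon)}$, and no deterministic algorithm can do better. We show that an algorithm with its own independent coins has regret $O(n\sqrt T)$ for every $\epsilon>0$, which is optimal up to a constant factor. The algorithm knows neither $\epsilon$ nor the moment bound. Its guarantee extends to arbitrary noise sequences, which may react to all past actions, and depends only on empirical medians of the noise. We then allow a second noise component that depends on the current action. We determine the minimax regret, up to a factor $\sqrt{\log T}$, as a function of how many moments that component has.

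## 1. Introduction

In a stochastic linear bandit, a learner repeatedly picks a vector from a set in $\mathbb R^n$ and sees a noisy value of an unknown linear loss. With Gaussian noise, the optimal regret after $T$ rounds is of order $n\sqrt T$ (Lattimore and Szepesvári, 2020). Prices and bids have much heavier tails, so it is natural to ask how much of this guarantee survives when only a moment of order $1+\epsilon$ exists.

Bubeck et al. (2013) treated finitely many unrelated arms. Medina and Yang (2016) took up the linear case and proved regret $\widetilde O(nT^{\frac{2+\epsilon}{2(1+\epsilon)}})$ by truncation and $\widetilde O(T^{\frac{1+2\epsilon}{1+3\epsilon}})$ by median of means. They asked whether a second moment suffices for $\sqrt T$ regret, and whether $\epsilon$ must be known. For $\epsilon\le1$, Shao et al. (2018) obtained $\widetilde O(nT^{\frac1{1+\epsilon}})$, a rate also reached by Huber regression (Huang et al., 2023). The best bound we know for general action sets is $\widetilde O(n^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}})$, due to Tajdini et al. (2025).

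Bubeck et al., Shao et al. and Tajdini et al. also prove lower bounds of order $T^{1/(1+\epsilon)}$. In their constructions the law of the noise depends on the current action. In the formulation of Medina and Yang, the noise is a process with its own filtration and the learner is deterministic. Such a process can compute the learner's next action, so the lower bound applies. It cannot predict an independent coin, however, and we show that this removes the whole cost of heavy tails.

Our ingredients have a history. Randomizing the action to cancel an offset is the basis of action-centered and semiparametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018; Kim et al., 2025), where the offset is bounded. Symmetric noise can be handled without moments, in bandits (Zhong et al., 2021) and in Huber regression (d'Orsi et al., 2021). We use phased elimination (Lattimore and Szepesvári, 2020), with the increasing failure probabilities by which Wang (2026) removes its logarithmic factors.

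Section 2 fixes the model and Section 3 gives a master algorithm. Section 4 proves our main result, regret
$$O\Big((1+v^{\frac1{1+\epsilon}})\sqrt{nT(n+\log(1/\delta))}\Big)$$
with probability $1-\delta$, where $v$ is the unknown moment bound. For $\epsilon<1$ this improves on Tajdini et al. by the factor $(T/n)^{\frac{1-\epsilon}{2(1+\epsilon)}}$. The noise need not be symmetric, stationary or centered.

Section 5 adds a centered noise component that does depend on the current action, and Section 6 gives lower bounds. For $\epsilon\le1$, the optimal exponents of $T$ include the following. The last row is the known one.

| Component depending on the current action | Exponent of $T$ |
|---|---|
| none | $1/2$ |
| bounded, or $3+\epsilon$ moments | $3/(5+\epsilon)$ |
| finite variance | $(2-\epsilon)/(3-\epsilon)$ |
| $1+\epsilon$ moments | $1/(1+\epsilon)$ |

## 2. Notation and Preliminaries

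Write $\|\cdot\|$ for the Euclidean norm, $B_1$ for its unit ball, and $\|u\|_V=\sqrt{u^\top Vu}$. Inverses of singular matrices are taken on their range. The letters $c,C$ denote positive universal constants, and $p=1+\epsilon$.

The action set $\mathcal X\subseteq B_1$ is compact and $\mu\in B_1$ is unknown. In round $t$ the learner plays $x_t\in\mathcal X$ and observes $l_t=\mu^\top x_t+\eta_t$. With $x^*$ a minimizer of $\mu^\top x$ over $\mathcal X$, the regret is $\mathrm{Reg}_T=\sum_{t\le T}\mu^\top(x_t-x^*)$. Medina and Yang assume
$$\mathbb E[\eta_t\mid\eta_{1:t-1}]=0,\qquad \mathbb E[|\eta_t|^p\mid\eta_{1:t-1}]\le v.\tag{1}$$

Our learner uses fresh random numbers in each round. Let $\mathcal F_t$ contain everything up to the end of round $t$, and let $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(\eta_t)$. Until Section 5, our only standing condition is:

**(R)** The learner's random numbers in round $t$ are independent of $\mathcal G_t$.

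Every process satisfying (1), paired with independent coins, satisfies (R) and $\mathbb E[|\eta_t|^p\mid\mathcal F_{t-1}]\le v$. Condition (R) also lets $\eta_t$ depend on all earlier actions and coins.

We use three standard facts.

**Design** (Kiefer and Wolfowitz, 1960). Every compact $D\subset\mathbb R^n$ carries a finitely supported distribution whose second moment matrix $V$ has range $\mathrm{span}(D)$ and satisfies $d^\top V^{-1}d\le n$ for all $d\in D$.

**Bernstein's inequality** (Pinelis, 1994). Let $X_t$ be martingale differences in a Euclidean space with $\|X_t\|\le b$. Suppose the conditional expectations of $\|X_t\|^2$ sum to at most $Q$. Then, with probability at least $1-2e^{-y}$,
$$\Big\|\sum_tX_t\Big\|\le\sqrt{2Qy}+\tfrac23by.\tag{2}$$

**Nets.** The unit sphere in dimension at most $n$ has a $1/4$-net $\mathcal N$ of size at most $9^n$. It satisfies $\|y\|\le\frac43\max_{w\in\mathcal N}|w^\top y|$, and $\|A\|_{\rm op}\le2\max_{w\in\mathcal N}|w^\top Aw|$ for symmetric $A$.

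## 3. Randomized Confidence Region Algorithms

Fix $\delta\in(0,1)$ and let $J=\lfloor\log_2T\rfloor$. For $0\le j\le J$, block $j$ consists of the rounds $t\le T$ with $2^j\le t<2^{j+1}$. Put
$$N_j=2^j,\qquad\delta_j=2^{j-J}\delta,\qquad\ell_j=4n+\log(1/\delta_j),\qquad e_j=\sqrt{n\ell_j/N_j}.$$
A block is *active* if $e_j\le1/16$ and *idle* otherwise. Direct computation gives
$$\sum_{j<J}\delta_j\le\delta,\qquad 2\cdot9^ne^{-\ell_j}\le\delta_j/3,\qquad e_j\le2e_{j+1}.\tag{3}$$

Let $\psi_\tau$ be the odd function with derivative $\psi_\tau'(y)=\min\{1,(2-|y|/\tau)_+\}$, and let $\rho_\tau$ be a primitive of $\psi_\tau$. Then $\rho_\tau$ is convex, $\psi_\tau(y)=y$ on $[-\tau,\tau]$, and $|\psi_\tau(y)|\le\min\{|y|,3\tau/2\}$.

**Algorithm 1 (PairedRegion).** The inputs are $T$, $\delta$, and a rule that sets a level $\tau_j$ and a radius $\beta_j$ before block $j$. Start with $A_0=\mathcal X$. In an idle block, play any point of $A_j$ and set $A_{j+1}=A_j$. In an active block:

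1. Apply the design theorem to $\{(a-b)/2:a,b\in A_j\}$. This gives a distribution $\lambda_j$ on pairs and a matrix $V_j$.
2. In each round, draw $(a_t,b_t)\sim\lambda_j$ and an independent uniform sign $s_t$. With $c_t=(a_t+b_t)/2$ and $d_t=(a_t-b_t)/2$, play $x_t=c_t+s_td_t\in\{a_t,b_t\}$. Stop after round $T$.
3. Test whether
$$W_j:=\frac1{N_j}\sum_td_td_t^\top\mathbb 1\{|l_t|\le\tau_j-1\}\succeq V_j/4.$$
If the test fails, set $A_{j+1}=A_j$.
4. If the test passes, let $\mu_j$ minimize $\sum_t\rho_{\tau_j}(s_tl_t-\nu^\top d_t)$ over $\nu\in B_1$, and set
$$A_{j+1}=\Big\{a\in A_j:\ \mu_j^\top a\le\min_{b\in A_j}\mu_j^\top b+8\sqrt n\,\beta_j\Big\}.$$

Here and through Section 5, sums over $t$ run over the current block. The sets $A_j$ are nonempty, compact and nested. Let $G_j=\max_{a\in A_j}\mu^\top(a-x^*)$, which is at most 2.

In an active block we work on the range of $V_j$ and put $z_t=V_j^{-1/2}d_t$. Then $\|z_t\|^2\le n$ and $\mathbb E[z_tz_t^\top\mid\mathcal G_t]=I$. Since $s_tl_t-\mu^\top d_t=s_t(\mu^\top c_t+\eta_t)$, the normalized score at the true parameter is
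$$S_j:=\frac1{N_j}\sum_tz_t\,\psi_{\tau_j}(s_tl_t-\mu^\top d_t)=\frac1{N_j}\sum_ts_tz_t\,\psi_{\tau_j}(\mu^\top c_t+\eta_t).\tag{4}$$

**Proposition 1.** *Let $j<J$ be active. If $x^*\in A_j$, the test passes and $\|S_j\|\le\beta_j$, then $x^*\in A_{j+1}$ and $G_{j+1}\le16\sqrt n\,\beta_j$.*

*Proof.* Write $u=\mu_j-\mu$, $y_t=s_tl_t$ and $\psi=\psi_{\tau_j}$. First-order optimality over $B_1$ gives $\sum_t(u^\top d_t)\psi(y_t-\mu_j^\top d_t)\ge0$. Since $\psi$ is nondecreasing, each term
$$(u^\top d_t)\big[\psi(y_t-\mu^\top d_t)-\psi(y_t-\mu_j^\top d_t)\big]$$
is nonnegative. It equals $(u^\top d_t)^2$ when $|l_t|\le\tau_j-1$. Summing over the block,
$$\tfrac14\|u\|_{V_j}^2\le u^\top W_ju\le(V_j^{1/2}u)^\top S_j\le\beta_j\|u\|_{V_j}.$$
Thus $\|u\|_{V_j}\le4\beta_j$. The design property gives $|u^\top(a-b)|\le8\sqrt n\beta_j$ for all $a,b\in A_j$. Hence $x^*$ survives, and each survivor $a$ satisfies
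$$\mu^\top(a-x^*)\le\mu_j^\top(a-x^*)+8\sqrt n\beta_j\le16\sqrt n\beta_j.\qquad\square$$

**Proposition 2.** *Let $E_0,\dots,E_{J-1}$ be events with $\mathbb P(E_j^c)\le\delta_j$. Let $g_0,\dots,g_J\ge0$ be numbers such that $G_j\le g_j$ on $\bigcap_{i<j}E_i$, and put $R=\sum_jN_jg_j$. Then $\mathrm{Reg}_T\le R$ with probability at least $1-\delta$, and $\mathbb E\,\mathrm{Reg}_T\le3R$.*

*Proof.* The first claim is a union bound. If $E_j$ is the first event to fail, nesting of the action sets gives $\mathrm{Reg}_T\le R+Tg_j$. The second claim follows because $T\delta_j\le2N_j$. $\square$

The next lemma will show that the test passes.

**Lemma 1.** *Let $j<J$ be active and let $\chi_t\in\{0,1\}$ be $\mathcal F_t$-measurable. Take either $\mathcal H_t=\mathcal G_t$ for all $t$, or $\mathcal H_t=\mathcal F_{t-1}$ for all $t$. With probability at least $1-\delta_j/3$,*
$$\frac1{N_j}\sum_t\chi_tz_tz_t^\top\succeq\frac1{N_j}\sum_t\mathbb E[\chi_tz_tz_t^\top\mid\mathcal H_t]-\frac14I.$$

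*Proof.* Condition on the history before the block. For a unit vector $w$, the variable $\chi_t(w^\top z_t)^2$ lies in $[0,n]$ and has conditional second moment at most $n$. By (2), the average of its conditionally centered versions has absolute value at most $\sqrt2e_j+\frac23e_j^2<\frac18$, except with probability $2e^{-\ell_j}$. Take a union bound over the net and use (3). $\square$

## 4. Symmetrized Truncation

Truncating a skewed loss creates a bias, which is why truncation levels usually grow with time. In (4), the truncated quantity is multiplied by a sign that is independent of it. There is therefore no bias at any level, and the level only has to exceed the typical size of the noise. We find that size by doubling.

**Algorithm 2 (Level by Doubling).** Set $\tau_0=2$. Put $\tau_{j+1}=2\tau_j$ if block $j$ is active and its test fails, and $\tau_{j+1}=\tau_j$ otherwise. Use the radius $\beta_j=3\tau_j\sqrt{\ell_j/N_j}$.

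**Lemma 2.** *Under (R), each active block $j<J$ satisfies $\|S_j\|\le\beta_j$ with probability at least $1-\delta_j/3$.*

*Proof.* Condition on the history before the block, which fixes $\tau_j$ and $V_j$. Given $\mathcal G_t$ and $(a_t,b_t)$, the sign $s_t$ is uniform and the other factors in the last sum of (4) are fixed. The summands are therefore martingale differences.

Their projections on a unit vector are bounded by $\frac32\tau_j\sqrt n$ and have conditional second moment at most $(\frac32\tau_j)^2$. By (2), (3) and the net, with the stated probability,
$$\|S_j\|\le\tfrac43\cdot\tfrac32\tau_j\sqrt{\ell_j/N_j}\,\big(\sqrt2+\tfrac23e_j\big)\le\beta_j.\qquad\square$$

For an active block $j<J$, let $\sigma_j$ be the smallest number such that $|\eta_t|\le\sigma_j$ in at least half of its rounds. Put $\sigma_j=0$ for idle blocks, and let a maximum over an empty set be 0.

For active $j<J$, let $E_j'$ be the event that the conclusions of Lemmas 1 and 2 both hold, with $\mathcal H_t=\mathcal G_t$ and $\chi_t=\mathbb 1\{|\eta_t|\le\tau_j-2\}$. For idle $j$, let $E'_j$ be the sure event. Each $E_j'$ fails with probability at most $2\delta_j/3$.

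**Proposition 3.** *For $0\le j\le J$, on $\bigcap_{i<j}E_i'$,*
$$x^*\in A_j,\qquad G_j\le96\tau_je_j,\qquad\tau_j\le2\big(2+\max_{i<j}\sigma_i\big).$$

*Proof.* All three claims hold for $j=0$. For the first two, we pass from $j$ to $j+1$ using $e_j\le2e_{j+1}$.

- If block $j$ is idle, nothing is eliminated and $G_{j+1}\le2\le48\tau_je_j\le96\tau_{j+1}e_{j+1}$.
- If its test passes, Proposition 1 retains $x^*$ and gives $G_{j+1}\le48\tau_je_j\le96\tau_{j+1}e_{j+1}$.
- If its test fails, nothing is eliminated and the level doubles. Hence $G_{j+1}\le96\tau_je_j\le96\tau_{j+1}e_{j+1}$.

For the third claim, suppose block $j$ is active and $\tau_j\ge\sigma_j+2$. At least half of the $\chi_t$ equal 1, and $\chi_t=1$ implies $|l_t|\le\tau_j-1$. Since $\chi_t$ is $\mathcal G_t$-measurable, $\mathbb E[\chi_tz_tz_t^\top\mid\mathcal G_t]=\chi_tI$. Lemma 1 then shows that the test passes. So the level doubles only when $\tau_j<\sigma_j+2$. $\square$

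We can now state the main result.

**Theorem 1.** *Assume (R), and run Algorithms 1 and 2, whose only inputs are $\mathcal X$, $T$ and $\delta$. Let*
$$\Lambda=960\sqrt{nT\big(4n+\log(1/\delta)\big)}.$$

*(a) With no further assumption on the noise, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le\big(2+\max_{j<J}\sigma_j\big)\Lambda.$$

*(b) Suppose $\mathbb E[|\eta_t|^p\mid\mathcal F_{t-1}]\le v$ for all $t$, as is the case under (1) with independent coins. Then, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le\big(2+(4v)^{1/p}\big)\Lambda.$$
*The expected regret is at most three times this bound. With $\delta=1/2$ it is $O\big((1+v^{1/p})\,n\sqrt T\big)$, uniformly in $\epsilon>0$.*

*Proof.* Since $\ell_{J-i}\le(1+i/4)\ell_J$ and $N_J\le T$,
$$\sum_{j\le J}N_je_j\le\sqrt{nT\ell_J}\sum_{i\ge0}2^{-i/2}(1+i/8)\le5\sqrt{nT\ell_J}.$$
Part (a) follows from $\mathrm{Reg}_T\le\sum_jN_jG_j$, Proposition 3 and a union bound.

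For (b), put $\bar\sigma=(4v)^{1/p}$. Markov's inequality gives $\mathbb P(|\eta_t|>\bar\sigma\mid\mathcal F_{t-1})\le1/4$. In an active block $N_j\ge256\ell_j$, so the Azuma–Hoeffding inequality gives
$$\mathbb P(\sigma_j>\bar\sigma)\le e^{-N_j/8}\le\delta_j/3.$$
Apply Proposition 2 with $E_j=E_j'\cap\{\sigma_j\le\bar\sigma\}$ and $g_j=192(2+\bar\sigma)e_j$. $\square$

Part (a) covers noise with no mean, and sequences in which half of the entries in every block are arbitrarily large. Part (b) shows that neither a variance nor knowledge of $\epsilon$ is needed for $\sqrt T$ regret.

## 5. Action-Dependent Noise

A loss may combine a market-wide shock with a fluctuation specific to the chosen action. To model this, let $1<p\le2$, $r\ge p$ and $\sigma\ge1$, and write
$$\eta_t=\zeta_t+\xi_t.$$
Redefine $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(\zeta_t)$, so that (R) concerns only $\zeta_t$. Let $\mathcal G_t^+$ be $\mathcal G_t$ enlarged by the learner's random numbers in round $t$. We assume (R) and
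$$\mathbb E[|\zeta_t|^p\mid\mathcal F_{t-1}]\le\sigma^p,\qquad\mathbb E[\xi_t\mid\mathcal G_t^+]=0,\qquad\mathbb E[|\xi_t|^r\mid\mathcal G_t^+]\le\sigma^r.\tag{5}$$
The case $\zeta_t=0$, $r=p$ is the fully action-dependent model. The results of Section 3 hold unchanged. Define
$$k=\min\{r,p+2\},\qquad\kappa=\frac{k-1}{2k-p}\in(0,\tfrac12].$$

Truncation now has a bias, so we let the level grow.

**Algorithm 3 (Scheduled Level).** With $L_j=\log(4/\delta_j)$ and $h_j=\big(N_j/(nL_j)\big)^{1/(2k-p)}$, use
$$\tau_j=16\sigma h_j,\qquad\beta_j=46\sigma h_j^{1-k}=46\sigma(nL_j/N_j)^\kappa.$$

**Proposition 4.** *Assume (R) and (5). In each active block $j<J$, with probability at least $1-\delta_j$, the test passes and $\|S_j\|\le\beta_j$.*

*Proof.* Drop the index $j$. We have $h\ge1$ because the block is active. Put $\omega_t=\mu^\top c_t+\zeta_t$ and
$$R_t=\psi_\tau(\omega_t+\xi_t)-\psi_\tau(\omega_t)-\psi_\tau'(\omega_t)\xi_t.$$
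The derivative $\psi'_\tau$ takes values in $[0,1]$ and is $1/\tau$-Lipschitz, so $|R_t|\le\min\{|\xi_t|,\xi_t^2/\tau\}$. Also, $R_t=0$ when both $|\zeta_t|$ and $|\xi_t|$ are at most $\sigma h$. With $r'=\min\{r,2\}$, this gives
$$|R_t|\le|\xi_t|^r(\sigma h)^{1-r}+\mathbb 1\{|\zeta_t|>\sigma h\}\,|\xi_t|^{r'}(\sigma h)^{1-r'}.$$

Let $X_t=s_tz_t\psi_\tau(\omega_t+\xi_t)$. The term $s_tz_t\psi_\tau(\omega_t)$ is centered because of the sign. The term $s_tz_t\psi'_\tau(\omega_t)\xi_t$ is centered by (5). For a unit vector $w$ we have $\mathbb E[|w^\top z_t|\mid\mathcal G_t]\le1$. Conditioning successively on $\mathcal G_t^+$, $\mathcal G_t$ and $\mathcal F_{t-1}$ therefore yields
$$\big\|\mathbb E[X_t\mid\mathcal F_{t-1}]\big\|\le\sigma h^{1-r}+\sigma h^{1-p-r'}\le2\sigma h^{1-k}.$$

Next, $\|X_t\|\le24\sigma h\sqrt n$. The conditional $L_p$ norm of $\omega_t+\xi_t$ is at most $3\sigma$, so
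$$\mathbb E[\|X_t\|^2\mid\mathcal F_{t-1}]\le n(24\sigma h)^{2-p}(3\sigma)^p\le72n\sigma^2h^{2-p}.$$
Apply (2) to the centered vectors, and use $nL/N=h^{p-2k}$ and $k\ge p$. With probability at least $1-\delta_j/2$,
$$\|S\|\le2\sigma h^{1-k}+12\sigma h^{1-p/2}\sqrt{nL/N}+32\sigma h\sqrt n\,L/N\le46\sigma h^{1-k}.$$

For the test, take $\chi_t=\mathbb 1\{|\zeta_t|\le4\sigma,\ |\xi_t|\le4\sigma\}$. If $\chi_t=1$, then $|l_t|\le\tau-1$. Two conditional applications of Markov's inequality give $\mathbb E[\chi_tz_tz_t^\top\mid\mathcal F_{t-1}]\succeq\frac9{16}I$. By Lemma 1, the test passes with probability at least $1-\delta_j/3$. $\square$

**Theorem 2.** *Under (R) and (5), Algorithms 1 and 3 satisfy*
$$\mathrm{Reg}_T\le C\sigma\sqrt n\,\big(n\log(4/\delta)\big)^\kappa\,T^{1-\kappa}$$
*with probability at least $1-\delta$. With $\delta=1/2$, their expected regret is at most $C\sigma n^{1/2+\kappa}T^{1-\kappa}$.*

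*Proof.* In an idle block, $N_j<256n\ell_j\le1024n^2L_j$. Since $\kappa\le1/2$, this gives $16\sqrt n\beta_j\ge2\ge G_{j+1}$. In an active block, $G_{j+1}\le16\sqrt n\beta_j$ by Proposition 1, provided the events of Proposition 4 have held so far.

As $\beta_j\le2\beta_{j+1}$, Proposition 2 applies with $g_j=32\sqrt n\beta_j$. Finally,
$$\sum_jN_j\beta_j\le46\sigma(nL_J)^\kappa T^{1-\kappa}\sum_{i\ge0}2^{-i/2}\sqrt{1+i}.\qquad\square$$

For $r=p$ this recovers the rate of Tajdini et al. (2025). For $p<2$ and any $r>p$ it is smaller by a power of $T/n$. In particular, if the action-dependent part has finite variance, the exponent of $T$ is below $2/3$ however small $\epsilon$ is.

## 6. Lower Bounds

We first check that Theorem 1 is tight. On $\mathcal X=B_1$ with standard Gaussian noise and $n\le2T$, every algorithm has expected regret at least $n\sqrt T/(16\sqrt3)$ for some $\mu$ with $\|\mu\|^2=n^2/(48T)$ (Lattimore and Szepesvári, 2020, Theorem 24.2). For $p\le2$, independent Gaussian noise with standard deviation $v^{1/p}$ satisfies (1). Rescaling gives the following.

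**Corollary 1.** *Let $0<\epsilon\le1$, $v\ge1$ and $T\ge v^{2/p}n^2$. Under (1), the minimax expected regret of learners with independent coins, in the worst case over action sets, is $\Theta(v^{1/p}n\sqrt T)$ with universal constants.*

The coins are necessary. The next argument is the rare-loss construction of Bubeck et al. (2013), placed inside model (1).

**Proposition 5.** *Let $\mathcal X=\{-1,1\}$ and $v=1$. For every deterministic algorithm, there are $\mu$ and a process satisfying (1) such that $\mathrm{Reg}_T\ge T^{1/p}/4$ with probability at least $1/2$.*

*Proof.* Let $M=(2T)^{1/p}/2$ and $\mu=\pm M/(2T)$. Take independent Bernoulli variables $Z_t$ with mean $1/(2T)$, and set
$$\eta_t=\mathrm{sign}(\mu x_t)\,M\big(Z_t-\tfrac1{2T}\big).$$
Since $x_t$ is a function of $\eta_{1:t-1}$, this recursion defines a process satisfying (1).

With probability at least $1/2$, every $Z_t$ is zero. All losses are then zero, so the actions do not depend on the sign of $\mu$. For one of the two signs, at least half of these actions are suboptimal, at a cost of $M/T$ each. $\square$

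To match Theorem 2, we construct losses that hide a small change of mean among the large values of $\zeta$.

**Lemma 3.** *Let $M\ge3$ be an integer and $\gamma=M^{1-k}/300$. There is a centered variable $\zeta$ with $\mathbb E|\zeta|^p\le1$ and, for each $|m|\le\gamma$, a finitely supported variable $Y$ with*
$$\mathbb E[Y\mid\zeta]=\zeta+m,\qquad\mathbb E[|Y-\zeta|^r\mid\zeta]\le1.$$
*The law $P_m$ of $Y$ is affine in $m$, and $\mathrm{KL}(P_m\|P_0)\le M^{p-2k}/100$.*

*Proof.* Put $\theta=M^{-p}$. Since $\mathrm{KL}\le\chi^2$, it suffices to obtain $\chi^2(P_m\|P_0)\le900m^2M^{p-2}$.

*Case $k=r$.* Let $\zeta=\pm(M-1)$ with probability $\theta/2$ each, and $\zeta=0$ otherwise.

- Given $\zeta\ne0$, let $Y=\zeta\pm1$ with probabilities $(1\pm m)/2$.
- Given $\zeta=0$, let $Y=\pm M$ with probabilities $(\gamma\pm m)/(2M)$, and $Y=0$ otherwise.

The moment conditions hold because $\gamma M^{r-1}\le1$. The laws $P_m$ and $P_0$ differ only at the four points $\pm M,\pm(M-2)$. At each of them they differ by at most $|m|/M$, and $P_0\ge\theta/4$. Hence $\chi^2\le16m^2M^{p-2}$.

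*Case $k=p+2$.* Let $U$ be the uniform mass function on $\{-M,\dots,M\}$. Give $\zeta$ the mass function $F(i)=(1-\theta)\mathbb 1\{i=0\}+\theta U(i)$, and define
$$H(y)=\mathrm{sign}(y)\,(1-y^2/M^2)_+^2.$$
Given $\zeta=i$, let $Y=i\pm1$ with probabilities
$$\frac14+\frac m2\Big(\frac{(1-\theta)H(i)}{F(i)}\pm1\Big),$$
and $Y=i$ otherwise. These two probabilities lie in $[0,1/2]$ because $F(i)\ge M^{-p-1}/3$. Their difference is $m$ and $|Y-\zeta|\le1$, so the moment conditions hold.

Write $\nabla^2f(i)=f(i+1)-2f(i)+f(i-1)$. Since $\nabla^2\mathrm{sign}(i)=\mathbb 1\{i=-1\}-\mathbb 1\{i=1\}$, the contribution of the atom at zero cancels:
$$\begin{aligned}P_m(i)-P_0(i)&=\tfrac m2\big[(1-\theta)\nabla^2H(i)+F(i-1)-F(i+1)\big]\\&=\tfrac m2\big[(1-\theta)\nabla^2(H-\mathrm{sign})(i)+\theta\big(U(i-1)-U(i+1)\big)\big].\end{aligned}$$
The function $H-\mathrm{sign}$ has an $8/M^2$-Lipschitz derivative, and $\theta U\le M^{-2}$. Thus $|P_m(i)-P_0(i)|\le5|m|/M^2$. Both laws are supported on the at most $3M$ integers with $|i|\le M+1$, where $P_0(i)\ge\theta/(12M)$. This gives $\chi^2\le900m^2M^{p-2}$. $\square$

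The last proof amplifies a hidden shift by $\sqrt n$, as happens in misspecified linear bandits (Lattimore et al., 2020). It uses the variance inequality of Brascamp and Lieb (1976): under a density proportional to $e^{-\|\nu\|^2/(2\alpha^2)}f(\nu)$ with $f$ log-concave, $\nu^\top x$ has variance at most $\alpha^2$ for every $x\in B_1$. Exponential tilts have the same form, so
$$\mathbb E\,e^{y(\nu-\mathbb E\nu)^\top x}\le e^{y^2\alpha^2/2}\qquad\text{for all }y\in\mathbb R.\tag{6}$$

**Theorem 3.** *Let $\mathcal X=B_1$, $\sigma=2$ and $T\ge n$. For every randomized algorithm, there is an instance satisfying (R) and (5), with $\zeta_t$ independent and centered, such that*
$$\mathbb E\,\mathrm{Reg}_T\ge c\min\Big\{T,\ \frac{n^{1/2+\kappa}\,T^{1-\kappa}}{\sqrt{\log(2T)}}\Big\}.$$

*Proof.* Use Lemma 3 with $M=\lceil3(T/n)^{1/(2k-p)}\rceil$. Then $\mathrm{KL}(P_m\|P_0)\le n/(100T)$. Since $k\le4$, also $\gamma\ge c(n/T)^\kappa$. Draw $\mu$ from $N(0,\alpha^2I)$ conditioned on $B_1$, where
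$$\alpha=\min\Big\{\frac1{4\sqrt n},\ \frac{\gamma}{\sqrt{2\log(2\cdot10^4T^2)}}\Big\}.$$
An unconditioned Gaussian vector $Z$ has $\mathbb E\|Z\|\ge\alpha\sqrt{2n/\pi}$ and $\mathbb E[\|Z\|\mathbb 1\{\|Z\|>1\}]\le\alpha^2n$. Hence $\mathbb E\|\mu\|\ge\alpha\sqrt n/2$. Also $\mathbb E\|\mu\|^2\le\alpha^2n$.

*The noise.* Draw the $\zeta_t$ independently from the law in Lemma 3. Put $m_t(\nu)=(\nu-\bar\mu_t)^\top x_t$, where $\bar\mu_t$ is defined recursively below. An *alarm* occurs in the first round with $|m_t(\mu)|>\gamma$, and from that round on we set $\xi_t=0$.

Before the alarm, draw $Y_t$ given $\zeta_t$ as in Lemma 3 with $m=m_t(\mu)$, and set $\xi_t=Y_t-\zeta_t-m_t(\mu)$. Then (5) holds, and before the alarm $l_t=\bar\mu_t^\top x_t+Y_t$.

Let $\bar\mu_t$ be the mean of the prior reweighted by
$$\prod_{i<t}\mathbb 1\{|m_i(\nu)|\le\gamma\}\,P_{m_i(\nu)}(Y_i),$$
with $\bar\mu_t=0$ on the null set of histories where this weight has zero integral. This depends only on past actions and observations. The reweighted law is the posterior given those observations, the learner's random seed, and the absence of an earlier alarm.

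Each factor is nonnegative and affine on a slab, and zero outside it, so it is log-concave. By (6), the conditional probability $q_t$ of an alarm in round $t$ is at most $2e^{-\gamma^2/(2\alpha^2)}\le(100T)^{-2}$.

*Information.* Let $O_t=Y_t$ before the alarm, and let $O_t$ be a special symbol $*$ from the alarm on. Suppose no alarm occurred before round $t$, and compare the law of $O_t$ given $\mu$ with the mixture that puts mass $q_t$ on $*$ and otherwise follows $P_0$. This bounds the conditional mutual information between $\mu$ and $O_t$ by $n/(100T)$ plus the binary entropy of $q_t$, which is at most $2\sqrt{q_t}$. Rounds after the alarm contribute nothing. By the chain rule,
$$\mathcal I:=I(\mu;\text{seed},O_{1:T})\le\frac{n+2}{100}\le\frac{3n}{100}.$$

*Regret.* Let $\tilde x_t=x_t$ if no alarm occurred before round $t$, and $\tilde x_t=0$ otherwise. This is a function of the seed and $O_{1:T}$. As in Russo and Zou (2016), the Donsker–Varadhan inequality and (6) for the centered prior give
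$$-\mathbb E[\mu^\top\tilde x_t]\le\inf_{y>0}\Big(\frac{\mathcal I}y+\frac{y\alpha^2}2\Big)=\alpha\sqrt{2\mathcal I}\le\frac{\alpha\sqrt n}4.$$
An alarm has probability at most $10^{-4}$, so Cauchy–Schwarz gives $\mathbb E|\mu^\top(x_t-\tilde x_t)|\le\alpha\sqrt n/100$. The regret in round $t$ is $\|\mu\|+\mu^\top x_t$, and its expectation is therefore at least $\alpha\sqrt n/5$. Sum over $t$ and choose a value of $\mu$ at which the expected regret is at least its prior average. $\square$

## 7. Conclusion

Under (1) with $\epsilon\le1$, deterministic learners must suffer regret of order $T^{1/(1+\epsilon)}$. Learners with independent coins attain the Gaussian rate $n\sqrt T$ with no information about the tails. When part of the noise depends on the current action, the optimal regret is $\min\{T,n^{1/2+\kappa}T^{1-\kappa}\}$ up to a factor $\sqrt{\log T}$, for $T\ge n$ and constant noise scale. For $\epsilon<1$, the exponent $1/(1+\epsilon)$ returns only when that part is itself allowed to have just $1+\epsilon$ moments.

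Unlike Theorem 1, Theorem 2 uses the moment parameters, and we have not determined the cost of not knowing them. We also make no claim of computational efficiency for general compact action sets, where the design step may be expensive.

## References

Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal. 22*.

Bubeck, S., N. Cesa-Bianchi, and G. Lugosi (2013). Bandits with heavy tail. *IEEE Trans. Inf. Theory 59*.

d'Orsi, T., G. Novikov, and D. Steurer (2021). Consistent regression when oblivious outliers overwhelm. In *ICML*.

Greenewald, K., A. Tewari, S. Murphy, and P. Klasnja (2017). Action centered contextual bandits. In *NIPS*.

Huang, J., H. Zhong, L. Wang, and L. F. Yang (2023). Tackling heavy-tailed rewards in reinforcement learning with function approximation. In *NeurIPS*.

Kiefer, J. and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math. 12*.

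Kim, S.-J., G.-S. Kim, and M.-h. Oh (2025). Experimental design for semiparametric bandits. In *COLT*.

Krishnamurthy, A., Z. S. Wu, and V. Syrgkanis (2018). Semiparametric contextual bandits. In *ICML*.

Lattimore, T. and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.

Lattimore, T., C. Szepesvári, and G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. In *ICML*.

Medina, A. M. and S. Yang (2016). No-regret algorithms for heavy-tailed linear bandits. In *ICML*.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab. 22*.

Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. In *AISTATS*.

Shao, H., X. Yu, I. King, and M. R. Lyu (2018). Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. In *NeurIPS*.

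Tajdini, A., J. Scarlett, and K. Jamieson (2025). Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775.

Wang, K. (2026). Arm elimination is optimal for linear bandits. arXiv:2612.23457.

Zhong, H., J. Huang, L. F. Yang, and L. Wang (2021). Breaking the moments condition barrier: No-regret algorithm for bandits with super heavy-tailed payoffs. In *NeurIPS*.
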